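\documentclass[conference,a4paper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[noadjust]{cite}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}
\title{From Centralized to Fully Independent\\ Coded Caching with Constant Overhead}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how to turn a centralized coded caching scheme into one whose users fill their caches independently. Given a scheme for $K'$ users with cache size $M$, rate $R_c$ and $F_c$ packets per file, the translation of Chen, Shanmugam and Dimakis serves $K$ users at rate $R_c(K/K'+O(\ln\ln K'))$. It requires each arriving user to consult the state of the system.

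We remove both this coordination and the $\ln\ln K'$ term, at the cost of an arbitrarily small fraction of extra memory. For every zero-error centralized scheme and every integer $L\ge1$, we give an independent placement with cache size $(1+1/L)M$ and $LF_c$ packets per file. With high probability its rate is at most $R_c(K/K'+O(L))$ for all $K$ at once. Among layered translations, which use the given scheme as a black box, this additive term has the optimal order for the extra memory used. For constant rate Ruzsa-Szemer\'edi families, the extra memory can be traded for a polynomial increase in file size. With a known graph family, this gives independent uncoded placement at any fixed $M/N\in(0,1)$, with $g^{O(\log\log g)}$ packets per file and, with high probability, rate at most $\max\{K(1-M/N)/g,\,O(1)\}$.
\end{abstract}

\section{Introduction}
Caches at the users of a broadcast network reduce traffic in two ways. They supply part of each requested file, and they allow one coded transmission to serve several users. Maddah-Ali and Niesen \cite{MN14} showed that if each user stores $M$ out of $N$ files, then $N/M$ file transmissions suffice for any number $K$ of users. Their scheme is \emph{centralized}: all caches are designed together. They also gave a \emph{decentralized} scheme, in which each user fills its cache at random on its own \cite{MN15}.

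Both schemes split a file into a number of packets that is exponential in $K$ \cite{SJTLD}. This number is called the file size, or subpacketization. Many centralized constructions reduce it, including \cite{YCTC,SZG,STD}; a recent overview appears in \cite{WPCWC}. It is natural to ask for a single method that carries all of them over to the decentralized setting.

Jin, Cui, Liu and Caire \cite{JCLC} let each user copy the cache of one of $K'$ virtual users of the scheme in \cite{MN14}. When this idea is applied to a general scheme of rate $R_c$, it gives rate $R_c$ times the largest number of users sharing a virtual cache. With independent uniform choices, this number is of order $\ln K'/\ln\ln K'$ for $K=K'$. For large $K$ it exceeds $K/K'$ by order $\sqrt{(K/K')\ln K'}$ \cite{RS}. Assigning the caches in turn, also proposed in \cite{JCLC}, avoids the imbalance but needs a coordinator.

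The closest work to ours is that of Chen, Shanmugam and Dimakis \cite{CSD}. There a new user samples two virtual caches and takes the less used one. Their main result \cite[Theorem IV.3]{CSD} starts from a Ruzsa-Szemer\'edi family with constant rate and file size $2^{O((K')^{\delta})}$. For a target coding gain $g$, it obtains with high probability
\begin{equation}\label{eq:old}
R_d=\frac{K(1-M/N)}{g}+O(\ln\ln g),\quad F_d=2^{O(g^{\delta})}.
\end{equation}
Their explicit instance has file size $2^{\tilde O(\sqrt g)}$. The caches are not independent, and for $K=\Theta(g)$ the bound guarantees a gain of order only $g/\ln\ln g$.

We postpone the load balancing to the delivery phase. Each file gets one parity layer, so every user can skip one of its layers. The server decides which layer each user skips.

\textbf{Our Contributions:}
\begin{enumerate}
\item We translate any zero-error centralized scheme, linear or not, into a scheme with independent caches (Theorem~\ref{thm:main}). The memory grows by a factor $1+1/L$ and the file size by a factor $L$. With high probability the rate is at most $R_c(K/K'+O(L))$, and at most $(1+1/L)R_c$ when $L$ is fixed and $K\le K'/(2L+2)$.
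\item We prove a matching converse for a class of black-box methods, the layered translations (Theorem~\ref{thm:lower}). With memory $(1+\epsilon)M$ and small $\epsilon$, they lose an additive $\Omega(R_c/\epsilon)$ in expected rate for some $K$. With no extra memory their loss is unbounded.
\item At any fixed cache ratio, and with no extra memory, we improve \eqref{eq:old} to rate $\max\{K(1-M/N)/g,O(1)\}$ and file size $g^{O(\log\log g)}$, with independent uncoded placement (Corollary~\ref{cor:gain}). The file size comes from the graphs of Fischer et al.\ \cite{FLNRRS}.
\item For a population of $U$ potential users, a variant with file size $O(L^2\log U)F_c$ serves every active set, even one chosen after the caches are seen (Theorem~\ref{thm:dyn}). Its leading rate term is larger by a factor $1+1/L$.
\end{enumerate}

Several of our tools come from elsewhere. Sanders, Egner and Korst \cite{SEK} store randomly placed copies of disk blocks and schedule the reads by maximum flow. They prove a constant additive imbalance for two copies and also study a parity variant. Lemma~\ref{lem:load} is a bound of this kind, with optimal dependence on $L$ and valid for all $K$ at once. Our light load argument is the standard one for cuckoo hashing \cite{PR}. The expansion argument for all active sets is in the spirit of \cite{UW}. Erasure coding before placement has been used in decentralized caching \cite{WU} and in caching with offline users \cite{MT}.

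\section{Problem Setting}
\subsection{Coded Caching Problem}
Write $[m]=\{1,\dots,m\}$ and $y^+=\max\{y,0\}$. A server holds files $W_1,\dots,W_N\in\chi^F$. We identify the finite packet alphabet $\chi$ with an abelian group. In the \emph{placement phase}, user $u$ stores $MF$ packets computed from the library. In the \emph{delivery phase}, it requests a file $d_u\in[N]$ and the server broadcasts a message. Each user must recover its file from the message and its cache, for every library and every demand vector. The \emph{rate} is the largest message length over all demands, measured in files. The \emph{cache ratio} is $M/N$. Placement is \emph{uncoded} if the caches hold plain file packets.

As usual, the server knows at delivery time which caching function each user applied. Headers that describe the demands and the schedule are not counted in the rate.

\subsection{Types of decentralized schemes}
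We use the terminology of \cite{CSD}.
\begin{enumerate}
\item \textit{Type A:} The users draw their caching functions independently from one distribution, which does not depend on $K$.
\item \textit{Type B:} The cache of a new user may depend on the existing caches, which remain unchanged.
\end{enumerate}
For a Type A scheme, $R_d(K)$ denotes the rate for users $1,\dots,K$. It is a random variable determined by the placement. Decoding is always exact.

\subsection{Objective}
Suppose a centralized scheme serves $K'$ users at rate $R_c$. With full coordination, repeating it serves $K$ users at rate $R_c\lceil K/K'\rceil$. We want a Type A scheme that comes within an additive $O(R_c)$ of this for every $K$, with little change in memory and file size.

\section{Preliminary}
\subsection{Ruzsa-Szemer\'edi schemes}
Our main theorem assumes no structure in the centralized scheme. This section is used only for Corollary~\ref{cor:gain}, and we do not claim its centralized constructions as a contribution.

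\begin{definition}
A Ruzsa-Szemer\'edi scheme consists of a set $\cF$ of packet indices, a disjoint set $\cS$ of slots, and for each user $k$ a set $A_k\subseteq\cF$ with an injection $\pi_k:A_k\to\cS$, such that
\begin{equation}\label{eq:rs}
\pi_j(x)=\pi_k(y),\ j\ne k\quad\Longrightarrow\quad x\notin A_k .
\end{equation}
\end{definition}

User $k$ caches the packets of every file with indices outside $A_k$. In slot $\sigma$, the server sends the sum of the packets $W_{d_j,x}$ with $\pi_j(x)=\sigma$. By \eqref{eq:rs}, each user involved has cached all the summands meant for others. The file size is $|\cF|$ and the rate is $|\cS|/|\cF|$. The slots are the induced matchings in the graph formulation of \cite{STD,CSD}.

The next lemma lowers the cache ratio. It is a product construction of the general kind studied in \cite{MW,SCS}.

\begin{lemma}\label{lem:power}
Suppose a Ruzsa-Szemer\'edi scheme has cache ratio at most $\mu_0$, rate $R_0$ and file size $F$. For every integer $r\ge1$ there is one with the same users, cache ratio at most $\mu_0^r$, rate $(1+R_0)^r-1$ and file size $F^r$.
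\end{lemma}
\begin{proof}
Use packet indices $\cF^r$ and slots $(\cF\cup\cS)^r\setminus\cF^r$. Let $A'_k$ be the set of tuples with at least one coordinate in $A_k$. Let $\pi'_k$ apply $\pi_k$ to all such coordinates and leave the others unchanged. This map is injective, and the parameters are as stated.

Suppose $\pi'_j(x)=\pi'_k(y)$ with $j\ne k$. If coordinate $i$ of this slot lies in $\cF$, then $x_i=y_i\notin A_k$. If it lies in $\cS$, then $\pi_j(x_i)=\pi_k(y_i)$, so $x_i\notin A_k$ by \eqref{eq:rs}. Hence $x\notin A'_k$.
\end{proof}

The following is a modular form of the construction of Fischer et al. We include its short proof.

\begin{lemma}[after \cite{FLNRRS}]\label{lem:fischer}
For every $K'\ge2$ there is a Ruzsa-Szemer\'edi scheme with $K'$ users, cache ratio $4/5$, rate $1$ and file size $(5t/2)^t$, where $t=4\lceil2\ln K'\rceil$.
\end{lemma}
\begin{proof}
By Hoeffding's inequality, a Hamming ball of radius $t/4$ contains at most a fraction $e^{-t/8}\le1/K'$ of $\{\pm1\}^t$. So we can greedily choose $K'$ vectors at pairwise distance at least $t/4$. These are the users. Let $\cF$ and $\cS$ be copies of $\mathbb Z_{5t/2}^t$. Put $\pi_v(x)=x+v$ on
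\[
A_v=\{x:\langle v,x\rangle\in\{0,\dots,t/2-1\}\}.
\]
For uniform $x$ the residue $\langle v,x\rangle$ is uniform, so $|A_v|=|\cF|/5$. Suppose $x+u=y+v$, where $y\in A_v$ and $u\ne v$ are users. Then $\langle v,x\rangle=\langle v,y\rangle+2\,\mathrm{dist}(u,v)$ lies in $\{t/2,\dots,5t/2-1\}$. Thus $x\notin A_v$.
\end{proof}

\section{Our Decentralized Scheme}
\subsection{Translation using a Parity Layer}
Fix an integer $L\ge1$ and a centralized scheme for $K'\ge2$ users. Let it have cache size $M$, file size $F_c$, rate $R_c$ and caching functions $\phi_1,\dots,\phi_{K'}$.

\textbf{Placement Scheme:} Split each file $W_i$ into \emph{layers} $W_i^1,\dots,W_i^L$ of $F_c$ packets each. Define the parity layer
\[
W_i^{L+1}=W_i^1+\dots+W_i^L .
\]
Any $L$ of the $L+1$ layers determine the file. For each $\ell\in[L+1]$, user $u$ draws $h_\ell(u)\in[K']$ uniformly and independently, and stores $\phi_{h_\ell(u)}(W_1^\ell,\dots,W_N^\ell)$. It reports these $L+1$ indices with its request.

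\textbf{Balls and Bins:} A \emph{bin} is a pair $(\ell,k)\in[L+1]\times[K']$. User $u$ lies in the $L+1$ bins $(\ell,h_\ell(u))$. A \emph{$T$-schedule} removes each user from at most one of its bins, so that at most $T$ users remain in every bin.

\textbf{Delivery Scheme:} The server finds a $T$-schedule with the least $T$. It then runs the centralized delivery $T$ times on each layer, serving one remaining user per bin in each run. Algorithm~\ref{alg:main} gives the details.

\begin{algorithm}
\caption{Type A translation}\label{alg:main}
\begin{algorithmic}
\Procedure{Placement}{user $u$}
\For{$\ell=1,\dots,L+1$}
\State Draw $h_\ell(u)$ uniformly from $[K']$.
\State Store $\phi_{h_\ell(u)}(W_1^\ell,\dots,W_N^\ell)$.
\EndFor
\EndProcedure
\Procedure{Delivery}{$d_1,\dots,d_K$}
\State Find a $T$-schedule with the least $T$.
\For{$\ell\in[L+1]$ and $j\in[T]$}
\State Give each virtual user $k$ the demand of the $j$th user remaining in bin $(\ell,k)$, or demand $1$ if there is none.
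\State Send the centralized message for these demands and the library $(W_1^\ell,\dots,W_N^\ell)$.
\EndFor
\EndProcedure
\end{algorithmic}
\end{algorithm}

\subsection{Analysis of the translation}
For a set $B$ of bins, let $Y_u(B)$ be the number of bins in $B$ that contain user $u$.

\begin{lemma}\label{lem:hall}
Let $T\ge1$ be an integer. Suppose every set $B$ of bins satisfies
\begin{equation}\label{eq:hall}
\sum_{u=1}^K\bigl(Y_u(B)-1\bigr)^+\le T|B| .
\end{equation}
Then a $T$-schedule exists, and $R_d(K)\le(1+1/L)TR_c$.
\end{lemma}
\begin{proof}
Let $X_\beta$ be the number of users in bin $\beta$. Make $(X_\beta-T)^+$ copies of $\beta$, each adjacent to the users in $\beta$. A matching that covers all the copies gives a $T$-schedule: remove each matched user from the bin it is matched to.

Let $\Gamma(B)$ be the set of users in some bin of $B$. The left side of \eqref{eq:hall} equals $\sum_{\beta\in B}X_\beta-|\Gamma(B)|$. So $|\Gamma(B)|\ge\sum_{\beta\in B}(X_\beta-T)$ for every set $B$ of bins with $X_\beta>T$. This is Hall's condition, and the matching exists.

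A user remaining in bin $(\ell,k)$ holds the cache of virtual user $k$ for layer $\ell$. It therefore decodes that layer of its file in its own run. Each user obtains at least $L$ layers, and hence its file. There are $(L+1)T$ runs, each costing at most $R_c/L$ files.
\end{proof}

The proof also shows that the schedule can be computed by bipartite matching. The main technical step is the next bound.

\begin{lemma}\label{lem:load}
Let $\alpha\ge0$ and $b=\frac92(L+\alpha+2)$. With probability at least $1-(K')^{-\alpha}$, every $K\ge1$ and every set $B$ of bins satisfy
\[
\sum_{u=1}^K\bigl(Y_u(B)-1\bigr)^+\le\Bigl(\frac{L}{L+1}\cdot\frac{K}{K'}+b\Bigr)|B| .
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:load}.
\end{proof}

\begin{theorem}\label{thm:main}
Take any zero-error centralized scheme for $K'\ge2$ users with cache size $M$, file size $F_c$ and rate $R_c$. For every integer $L\ge1$, Algorithm~\ref{alg:main} is a Type A scheme with cache size $(1+1/L)M$ and file size $LF_c$. It has the following properties.
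\begin{enumerate}
\item[(a)] For every $\alpha\ge0$, with probability at least $1-(K')^{-\alpha}$,
\[
R_d(K)\le R_c\Bigl(\frac{K}{K'}+9(L+\alpha)+20\Bigr)
\]
for all $K\ge1$. Also, $\E R_d(K)\le R_c(K/K'+9L+33)$.
\item[(b)] If $K\le K'/(2L+2)$, then $R_d(K)\le(1+1/L)R_c$ with probability $1-O(L/K')$, where the implied constant is absolute.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

To compare with \eqref{eq:old}, fix $L$ and take $K'=gR_c/(1-M/N)$, as in \cite{CSD}. For constant $R_c$, the rate becomes $K(1-M/N)/g+O(1)$. The file size is within a factor $L$ of that in \cite{CSD}, so its exponent is unchanged. Since $R_c$ need not be constant, the theorem also removes the coordination and the factor $\ln\ln g$ from \cite[Theorem IV.6]{CSD}, which treats polynomial file sizes. In both cases the price is the extra memory $M/L$.

For constant rate Ruzsa-Szemer\'edi families, this price can be paid in file size instead.

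\begin{corollary}\label{cor:gain}
Fix $\mu\in(0,1)$. Suppose that for each $K'\ge2$ there is a Ruzsa-Szemer\'edi scheme with $K'$ users, cache ratio at most $\mu_0<1$, rate at most $R_0$ and file size $\Phi(K')$. Then there is an integer $C=C(\mu,\mu_0,R_0)$ with the following property. For every integer $g\ge2$, some Type A scheme with uncoded placement, cache ratio at most $\mu$ and file size at most $\Phi(Cg)^C$ satisfies
\[
R_d(K)\le\max\{K(1-\mu)/g,\ C\}\quad\text{for all }K
\]
with probability at least $1-1/g$. In particular, this guarantee holds unconditionally with file size $g^{O(\log\log g)}$, where the constants depend only on $\mu$.
\end{corollary}
\begin{proof}
Choose $r$ with $\mu_0^r\le\mu/2$ and put $R_1=(1+R_0)^r$. Take an integer $C\ge\max\{r,\,76R_1/(1-\mu)\}$ and set $K'=Cg$. Apply Lemma~\ref{lem:power}, and then Theorem~\ref{thm:main}(a) with $L=\alpha=1$. For $L=1$ the parity layer is the file itself, so the placement is uncoded. The cache ratio is at most $2\mu_0^r\le\mu$, and the file size is $\Phi(Cg)^r$. The rate is at most
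\[
R_1\Bigl(\frac{K}{Cg}+38\Bigr)\le\frac{K(1-\mu)}{2g}+\frac C2 .
\]
The last assertion follows from Lemma~\ref{lem:fischer}.
\end{proof}

Thus the full gain $g$ is attained once $K$ exceeds a constant multiple of $g$. For large $g$, the file size is below the bound in \eqref{eq:old} for every fixed $\delta>0$. The constants are large, so this comparison is asymptotic.

\subsection{A converse for layered translations}
The following class allows any code across the layers, unequal layers, and nonuniform or correlated choices within one user's cache. It includes Algorithm~\ref{alg:main} and the black-box form of the single random choice in \cite{JCLC}.

\begin{definition}\label{def:layered}
A \emph{layered translation with expansion $1+\epsilon$}, where $\epsilon\ge0$, works as follows.
\begin{enumerate}
\item Files are encoded into finitely many layers. Layer $\ell$ has size $w_\ell>0$, measured in files.
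\item Each user $u$ stores, for each $\ell$, the virtual caches in a set $H_\ell(u)\subseteq[K']$, where $\sum_\ell w_\ell|H_\ell(u)|\le1+\epsilon$. The tuples $(H_\ell(u))_\ell$ are i.i.d.\ across users.
\item Knowing these sets, the server makes $T_\ell$ runs on layer $\ell$. In a run, each $k\in[K']$ is assigned to at most one user $u$ with $k\in H_\ell(u)$, who receives layer $\ell$ of its file.
\item Every user must receive distinct layers of total size at least $1$. The rate charged is $R_d(K)=R_c\sum_\ell w_\ell T_\ell$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:lower}
Let $K'\ge2$ and $\lambda=K/K'\ge1$. Every layered translation with expansion $1+\epsilon$ satisfies
\[
\E R_d(K)\ge R_c\Bigl(\lambda+\frac{\sqrt\lambda}{12}-2\epsilon\lambda\Bigr).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

For $0<\epsilon\le1/48$, the choice $\lambda=\lfloor1/(48\epsilon)\rfloor^2$ gives an excess of at least $R_c/(2304\epsilon)$ over $R_cK/K'$. Hence the additive term $O(LR_c)$ in Theorem~\ref{thm:main} has the optimal order in this class. For $\epsilon=0$, the excess is unbounded in $K$.

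Suppose also that all layers have size $1/L$, as in Algorithm~\ref{alg:main}. An expansion below $1+1/L$ then lets a user store at most $L$ virtual caches, which is the case $\epsilon=0$. So for such layers, $1+1/L$ is exactly the least expansion that permits a bounded excess.

Theorem~\ref{thm:lower} is not an information-theoretic converse. It does not cover methods that use the internal structure of the scheme, as Corollary~\ref{cor:gain} does.

\subsection{The dynamic version of the scheme}
In a Type A scheme, an arrival or departure requires no action from the other users. Suppose the sequence of arrivals and departures is fixed in advance and has at most $(K')^c$ steps. At each step the active users have independent caches. Apply Theorem~\ref{thm:main}(a) with $\alpha+c$ in place of $\alpha$, and take a union bound over the steps. The guarantee then holds throughout, with an extra additive term $9cR_c$. In contrast, \cite[Theorem IV.7]{CSD} allows a constant factor loss in the leading term.

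With more layers we can handle an adversary who sees the caches and acts for an unlimited time within a fixed population.

\begin{theorem}\label{thm:dyn}
Take a centralized scheme and $L$ as in Theorem~\ref{thm:main}, and a population of $U\ge2$ users. Let $r=\lceil6(L+1)\ln U\rceil$. Assume that $\chi$ is a vector space over a field with at least $(L+1)r$ elements. There is a Type A scheme with cache size $(1+1/L)M$ and file size $LrF_c$ such that, with probability at least $1-1/U$, for every $K$, every set of $K$ of these users can be served at rate at most
\[
\Bigl(1+\frac1L\Bigr)R_c\Bigl(\frac K{K'}+\frac{L+3}{2}\Bigr).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:dyn}.
\end{proof}

\section{Conclusion}
Any zero-error centralized scheme can be run with independent caches. For memory $(1+\epsilon)M$ with $0<\epsilon\le1$, the cost is a factor $\lceil1/\epsilon\rceil$ in file size and an additive $O(R_c/\epsilon)$ in rate. The latter has the optimal order among layered translations. We do not determine whether a method outside this class can always avoid the extra memory while keeping both other overheads constant.

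\appendix
Throughout the appendix we write $m=K'$.

\subsection{Proof of Lemma \ref{lem:load}}\label{app:load}
Let $n=L+1\ge2$. Fix a set $B$ of $s\ge1$ bins, and put
\[
x=s/m,\qquad p=x/n,\qquad q=1-p .
\]
Write $Y=Y_u(B)$ and $\xi=(Y-1)^+$. Define
\[
\varphi(s)=\begin{cases}s\ln(em/s),& s<m,\\ m,& s\ge m.\end{cases}
\]
This function is nondecreasing, so $\varphi(s)\ge\ln(em)$. We first find $\theta>0$ such that
\begin{equation}\label{eq:mgf}
\E e^{\theta\xi}\le e^{\theta Lp}\qquad\text{and}\qquad\theta s\ge\tfrac29\varphi(s).
\end{equation}

The variable $Y$ is a sum of $n$ independent Bernoulli variables, one per layer, whose means $p_\ell$ have average $p$. For $\theta>0$,
\begin{equation}\label{eq:split}
\E e^{\theta\xi}=e^{-\theta}\,\E e^{\theta Y}+(1-e^{-\theta})\Pr(Y=0).
\end{equation}
Here $\E e^{\theta Y}=\prod_\ell(1-p_\ell+p_\ell e^\theta)$ and $\Pr(Y=0)=\prod_\ell(1-p_\ell)$. By the AM-GM inequality, neither product decreases when every $p_\ell$ is replaced by $p$. So it suffices to prove \eqref{eq:mgf} when $Y$ is binomial with parameters $n$ and $p$.

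\emph{Case $x<1$.} Take $\theta=\ln(5/(4x))$. Since $\ln(5/4)>2/9$, we have $\theta s\ge\frac29\varphi(s)$. For $j\ge2$,
\[
\Pr(Y\ge j)\le\binom njp^j\le\frac{n-1}{n}\cdot\frac{x^j}{j!}=Lp\,\frac{x^{j-1}}{j!}.
\]
Using $1-e^{-\theta}\le\theta$ and $xe^\theta=5/4$, we get
\begin{align*}
\E e^{\theta\xi}&=1+(1-e^{-\theta})\sum_{j\ge2}e^{\theta(j-1)}\Pr(Y\ge j)\\
&\le1+\theta Lp\sum_{j\ge2}\frac{(5/4)^{j-1}}{j!}.
\end{align*}
The last sum equals $\frac45(e^{5/4}-\frac94)$, which is less than $1$ because $e^{5/4}<7/2$. This proves \eqref{eq:mgf}.

\emph{Case $x\ge1$.} Take $\theta=2/(9x)$, so that $\theta s=\frac29m$. Apply the inequality $e^y\le1+y+y^2$, valid for $|y|\le1$, to each centered Bernoulli variable. This gives $\E e^{\theta(Y-x)}\le e^{xq\theta^2}$. Since $Lp=x-p$, equation \eqref{eq:split} yields
\begin{align*}
e^{-\theta Lp}\,\E e^{\theta\xi}&\le e^{-\theta q(1-x\theta)}+\theta q^n\\
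&\le1-\theta q\bigl(1-x\theta-\theta/2-q^{n-1}\bigr).
\end{align*}
The second line uses $e^{-v}\le1-v+v^2/2$ with $v=\theta q(1-x\theta)\ge0$, together with $v^2\le\theta^2q$. Now $x\theta=2/9$ and $\theta/2\le1/9$, while
\[
q^{n-1}\le e^{-(n-1)p}\le e^{-x/2}<2/3 .
\]
So the expression in parentheses is positive, and \eqref{eq:mgf} follows.

Let $\xi_u=(Y_u(B)-1)^+$. These variables are i.i.d. By \eqref{eq:mgf}, the sequence $\exp(\theta\sum_{u\le K}(\xi_u-Lp))$, $K\ge0$, is a nonnegative supermartingale that starts at $1$. The maximal inequality for such supermartingales gives
\begin{align*}
\Pr\Bigl(\exists K:\sum_{u\le K}\xi_u>KLp+bs\Bigr)&\le e^{-\theta bs}\\
&\le e^{-(n+\alpha+1)\varphi(s)}.
\end{align*}
As $KLp=\frac Ln\cdot\frac Km\cdot s$, this is the event that $B$ violates the lemma for some $K$.

It remains to sum over $B$. For each $s<m$, the number of sets of size $s$ is at most
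\[
(enm/s)^s=n^se^{\varphi(s)}\le e^{n\varphi(s)},
\]
because $n\le e^{n-1}$ and $s\le\varphi(s)$. The sets with $s\ge m$ all have $\varphi(s)=m$, and there are at most $2^{nm}\le e^{nm}$ of them in total. Each of these $m$ groups therefore contributes at most $(em)^{-\alpha-1}$. The total is at most $m^{-\alpha}$. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}
The caches are i.i.d.\ and their law does not depend on $K$. A file has $LF_c$ packets and a user stores $(L+1)MF_c$ packets. This gives the stated cache size and file size.

\emph{Part (a).} On the event in Lemma~\ref{lem:load}, condition \eqref{eq:hall} holds for every $K$ with $T=\lceil\frac{L}{L+1}\cdot\frac Km+b\rceil$. By Lemma~\ref{lem:hall},
\[
R_d(K)\le R_c\Bigl(\frac Km+2(b+1)\Bigr),
\]
and $2(b+1)=9(L+\alpha)+20$. The algorithm does not depend on $\alpha$, so we may integrate this tail bound. Since $9\int_0^\infty m^{-\alpha}\,d\alpha\le9/\ln2<13$, the bound on the expectation follows.

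\emph{Part (b).} Let $n=L+1$, so that $Kn/m\le1/2$. By Lemma~\ref{lem:hall}, it suffices to verify \eqref{eq:hall} with $T=1$. Consider the bipartite graph that joins each user to its bins. If $B$ violates \eqref{eq:hall}, then the subgraph on $B\cup\Gamma(B)$ has more edges than vertices.

A minimal graph with more edges than vertices has one of three forms: two cycles sharing a vertex, two disjoint cycles joined by a path, or three internally disjoint paths between two vertices. Each of these consists of a spanning path and two further edges.

Suppose the path contains $j\ge1$ users and $i\le j+1$ bins. Given $j$, there are at most four patterns, according to the types of the two endpoints. Each pattern has at most $K^j(nm)^i$ labelings and at most $(2j+1)^4$ choices of the further edges. Each of the $i+j+1$ edges prescribes the value of one variable $h_\ell(u)$. These prescriptions are either inconsistent or independent, so they all hold with probability at most $m^{-(i+j+1)}$. The failure probability is thus at most
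\[
\frac{4n}{m}\sum_{j\ge1}(2j+1)^4\Bigl(\frac{Kn}{m}\Bigr)^j=O\Bigl(\frac Lm\Bigr).
\]
This completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}
We show that fluctuations of the loads waste either memory or transmissions. Put $\rho=\sum_\ell w_\ell T_\ell$. Let $X_{\ell,k}$ be the number of users with $k\in H_\ell(u)$. At most $\min\{X_{\ell,k},T_\ell\}$ distinct users receive layer $\ell$ through index $k$. Definition~\ref{def:layered} therefore gives
\[
\sum_{\ell,k}w_\ell\min\{X_{\ell,k},T_\ell\}\ge K,\quad
\sum_{\ell,k}w_\ell X_{\ell,k}\le(1+\epsilon)K .
\]
Since $|X-T|=X+T-2\min\{X,T\}$, we obtain
\[
\sum_{\ell,k}w_\ell|X_{\ell,k}-T_\ell|\le m\rho-K+\epsilon K .
\]
Let $X'_{\ell,k}\le X_{\ell,k}$ count the users for which $k$ is the least element of $H_\ell(u)$. Each user has $H_\ell(u)\ne\emptyset$ on layers of total size at least $1$. Hence
\begin{equation}\label{eq:mass}
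\sum_{\ell,k}w_\ell X'_{\ell,k}\ge K .
\end{equation}
It follows that $\sum_{\ell,k}w_\ell(X_{\ell,k}-X'_{\ell,k})\le\epsilon K$, and so
\begin{equation}\label{eq:waste}
\sum_{\ell,k}w_\ell|X'_{\ell,k}-T_\ell|\le m\rho-K+2\epsilon K .
\end{equation}

Fix $\ell$ and put $\nu_k=\E X'_{\ell,k}$, so that $\sum_k\nu_k\le K$. Relabel the indices so that $\nu_1\le\dots\le\nu_m$. Pair each $i\le\lfloor m/2\rfloor$ with $j=m+1-i$. Then $\nu_i\le K/(m-i+1)\le2\lambda$. At most one index is unpaired and its mean is at most $\nu_m$. So the pairs carry at least half of $\sum_k\nu_k$.

For one pair, let $\nu=\nu_i+\nu_j$ and $D=X'_{\ell,j}-X'_{\ell,i}$. We claim that
\begin{equation}\label{eq:pair}
\E|D|\ge\frac{\nu}{6\sqrt\lambda}.
\end{equation}
This is trivial for $\nu=0$. If $\nu\ge8\lambda$, then $\E|D|\ge\nu-2\nu_i\ge\nu/2$, which suffices.

Suppose $0<\nu<8\lambda$, and condition on $J=X'_{\ell,i}+X'_{\ell,j}$. Then $D$ is a sum of $J$ i.i.d.\ signs. If the signs are unbiased, its second moment is $J$ and its fourth moment is at most $3J^2$. H\"older's inequality then gives
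\[
\E\bigl[\,|D|\bigm|J\,\bigr]\ge\sqrt{J/3}.
\]
The same bound holds for biased signs. Indeed, a bias multiplies the law of $|D|$ by a factor proportional to $\cosh(\tau|D|)$ for some real $\tau$. This factor is nondecreasing in $|D|$, so it cannot lower the mean. Deterministic signs give $|D|=J$.

The variable $J$ is binomial with mean $\nu$, so $\E J^2\le\nu+\nu^2$. By H\"older's inequality again,
\[
\E\sqrt J\ge\frac{(\E J)^{3/2}}{(\E J^2)^{1/2}}\ge\frac{\nu}{\sqrt{1+\nu}}\ge\frac{\nu}{3\sqrt\lambda}.
\]
Since $3\sqrt3<6$, this proves \eqref{eq:pair}.

However $T_\ell$ is chosen, $|X'_{\ell,i}-T_\ell|+|X'_{\ell,j}-T_\ell|\ge|D|$. Summing over the pairs gives
\[
\E\sum_k|X'_{\ell,k}-T_\ell|\ge\frac{1}{12\sqrt\lambda}\sum_k\E X'_{\ell,k}.
\]
Multiply by $w_\ell$, sum over $\ell$, and use \eqref{eq:mass} and \eqref{eq:waste}. We get
\[
m\,\E\rho-K+2\epsilon K\ge\frac{K}{12\sqrt\lambda}.
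\]
Dividing by $m$ proves the theorem. \qed

\subsection{Proof of Theorem \ref{thm:dyn}}\label{app:dyn}
Split each file into $Lr$ layers of $F_c$ packets. Encode them with a Reed-Solomon code into $n=(L+1)r$ layers, any $Lr$ of which determine the file. In each layer, every user stores an independent uniform virtual cache. The cache size is $nM/(Lr)=(1+1/L)M$.

For a set $A$ of $a\ge1$ users, let $X_\beta(A)$ be the number of them in bin $\beta$. Put
\[
V_A=\sum_\beta\Bigl(X_\beta(A)-\frac am-\frac{L+1}{2}\Bigr)^+ .
\]
Each of the $nm$ variables $X_\beta(A)$ has mean $a/m$ and variance at most $a/m$. Since $(y-c)^+\le y^2/(4c)$ for $c>0$,
\[
\E V_A\le nm\cdot\frac{a/m}{2(L+1)}=\frac{ra}{2}.
\]
The variable $V_A$ depends on $na$ independent choices. Changing one choice lowers one term by at most $1$ and raises another by at most $1$, so it changes $V_A$ by at most $1$. McDiarmid's inequality gives
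\[
\Pr(V_A>ra)\le\exp\Bigl(-\frac{2(ra/2)^2}{na}\Bigr)\le U^{-3a}.
\]
There are at most $U^a$ sets of size $a$, and $\sum_{a\ge1}U^{-2a}\le1/U$. So with probability at least $1-1/U$, we have $V_A\le r|A|$ for every $A$. Assume this event.

Take any $K$ active users and let $T=\lceil K/m+(L+1)/2\rceil$. Every subset $A$ of them satisfies
\[
\sum_\beta\min\{X_\beta(A),T\}\ge n|A|-V_A\ge Lr|A| .
\]
Build a network with capacity $Lr$ from a source to each active user, capacity $1$ from a user to each of its bins, and capacity $T$ from each bin to a sink. A cut whose source side contains exactly the users in $A$ has capacity at least
\[
Lr(K-|A|)+\sum_\beta\min\{X_\beta(A),T\}\ge LrK .
\]
An integral maximum flow therefore assigns each user to $Lr$ of its bins, with at most $T$ users per bin. Now $T$ runs per layer, as in Algorithm~\ref{alg:main}, deliver every requested file. The rate is at most $nTR_c/(Lr)$, and $T\le K/m+(L+3)/2$. \qed

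\end{document}
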